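\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sF}{\mathsf{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{takeaway}[1]
 {\begin{mdframed}[leftmargin=2cm,rightmargin=2cm]\textbf{#1 Takeaway:}\itshape}
 {\end{mdframed}}

\begin{document}

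\title{Exact levelset factorizations of geodesic ray transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A factorized levelset integral kernel represents an integral transform by finitely many features of the measurement and target points, in the manner of cross-attention.
Such kernels approximate geodesic ray transforms as the number of features grows.
We determine the planar wavespeeds for which finitely many features give the ray transform \emph{exactly}.
Besides the media of constant curvature, there is an infinite series of media indexed by rational functions of odd degree $M$, for which $M+2$ features suffice.
Their slowness is the field strength of charged rods on an axis, with complex endpoints allowed.
We prove that, up to local isometry on a dense open set, there are no others.
The proof assumes no symmetry, no analyticity, and no bound on the number of features.
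It shows that the rays through a point form a smooth rational curve on an algebraic surface, which reduces the problem to the classification of surfaces of minimal degree.
\end{abstract}

\medskip

\noindent Roddenberry, Tzou, Dokmani\'c, de Hoop and Baraniuk~\cite{source} proposed learning a double fibration transform through a function $f(y,x)$.
The zero set of $f$ is the incidence relation, and its gradient determines the measure on each fiber.
To save computation, they write $f$ as an inner product of a feature vector of $y$ with a feature vector of $x$.
They show that this form is universal when the number of features may grow~\cite[Lemma~2]{source}, and they train it on the ray transform of a lens.
They also observe that four features represent the planar spherical mean transform with no error at all.

This leaves a basic question about the architecture: \emph{for which wavespeeds does some finite number of features give the ray transform exactly?}
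With three features the rays are straight in suitable coordinates, and Beltrami's theorem~\cite{beltrami} forces constant curvature.
With more features there is more freedom, but one function must still encode both the rays and the travel time along them.
One might expect constant curvature to remain the only answer.

We show that it is not, and we find all the others in two dimensions.
Theorem~\ref{thm:suff} constructs exact factorizations for an infinite series of wavespeeds, the simplest being $c(x)=(4x_1^2+x_2^2)^{-1/2}$.
Theorem~\ref{thm:nec} proves that the list is complete.
No fixed number of features covers the whole series (Proposition~\ref{prop:rank}), and the lens of~\cite{source} is not in it (Corollary~\ref{cor:lens}).
The proofs of the first three statements are in the appendices.

\section{Exact Factorization}

Let $X\subset\RR^2$ be a bounded domain with smooth boundary, and let $c>0$ be a smooth wavespeed on $\overline X$.
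We assume that the metric $g=c^{-2}|dx|^2$ is nontrapping and that $\partial X$ is strictly convex for $g$.
The domain is \emph{simple} if there are also no conjugate points, in which case any two points are joined by a unique ray.
Small geodesic balls are simple.

Let $Y$ be the set of inward unit vectors on $\partial X$, let $G_y$ be the ray issuing from $y\in Y$, and put $Z=\{(y,x):x\in G_y\}$.
With $\nu_y$ denoting Euclidean arc length, the geodesic ray transform is
\[
Ru(y)=\int_{G_y}u\,c^{-1}\,d\nu_y .
\]

A map $f=(f_1,\dots,f_m):Y\times X\to\RR^m$ is \emph{factorized with rank $d$} if
\[
f_j(y,x)=\langle\psi_Y^j(y),\psi_X(x)\rangle
\]
for smooth maps $\psi_Y^j:Y\to\RR^d$ and $\psi_X:X\to\RR^d$.
In~\cite{source} each component has its own features and an offset $b(y)$.
Pooling the features and appending the constant $1$ brings that model into this form.
When the zero sets of $f(y,\cdot)$ are regular curves, the \emph{singular levelset integral kernel}~\cite[Definition~3]{source} with weight $w>0$ is
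\[
Lu(y)=w(y)\,\frac{\int_{f(y,\cdot)=0}u\,a_f\,d\nu_y}{\int_{f(y,\cdot)=0}a_f\,d\nu_y},
\qquad a_f=|\nabla_xf|^{-1},
\]
where $|\cdot|$ is the Frobenius norm.

\begin{definition}[Exact Factorization]
A factorized map $f$ is an \emph{exact factorization} of $R$ if $f^{-1}(0)=Z$, if $\nabla_xf\neq0$ on $Z$, and if $L=R$ for some weight $w$.
\end{definition}

The last condition says that $|\nabla_xf|/c$ is constant along each ray.
Multiplying $f$ by a positive function of $x$ does not change its rank.
So an exact factorization of rank $d$ exists precisely when some $f$ of rank $d$ satisfies
\begin{equation}\label{eq:sep}
f^{-1}(0)=Z,\qquad |\nabla_xf(y,x)|=\lambda(y)\mu(x)\quad\text{on }Z
\end{equation}
with $\lambda,\mu$ smooth and positive.
This criterion is invariant under isometries.

\begin{example}[Constant Curvature]\label{ex:const}
A simple domain of constant curvature embeds in a plane, a sphere or a hyperboloid in $\RR^3$, with its rays cut out by planes through the origin.
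Let $\psi_X$ be the embedding and $\psi_Y(y)$ the suitably normalized conormal of the plane of $G_y$.
Then $|d_xf|_g=1$ on $Z$, so \eqref{eq:sep} holds with $d=3$.
\end{example}

\subsection{Rational First Integrals}

Our problem is related to first integrals of the geodesic flow that are rational in the velocity.
Given two independent integrals of this kind, eliminating the direction by a resultant produces a factorized function that vanishes on $Z$.
Conversely, we will see that a factorization produces two such integrals.

Metrics with two extra polynomial integrals are called superintegrable.
They were classified by Koenigs~\cite{koenigs} for quadratic integrals, and by Matveev and Shevchishin~\cite{ms} for one linear and one cubic integral.
For higher degrees, see~\cite{valent,dmps} and the problem list~\cite[\S8.2]{bkm}.
Rational integrals go back to Darboux~\cite{darboux}; recent work includes~\cite{kozlov,as,aa,kruglikov}.
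The integrals that arise here have no prescribed degree, so those classifications do not apply.
What makes a complete answer possible is the condition on the amplitude in \eqref{eq:sep}.

\section{Rod Wavespeeds}

For $x$ in the half-plane $x_2>0$ and $z\in\CC$, put
\[
\zeta=x_1+ix_2,\qquad Q(z;x)=(x_1-z)^2+x_2^2=(\zeta-z)(\bar\zeta-z).
\]
A \emph{symbol of order $M\geq1$} is a rational function $\beta=B/A$, where $A,B$ are coprime real polynomials, $A$ is monic of degree $M$, and $\deg B<M$.
Work in a simply connected region where $A(\zeta)\ne0$.
For $z$ near each root of $A$, fix a branch $r(z;x)$ of $\sqrt{Q(z;x)}$, in such a way that $r(\bar z;x)=\overline{r(z;x)}$.
Let $P(\cdot\,;x)$ be the real polynomial of degree less than $M$ with
\begin{equation}\label{eq:hermite}
P\equiv Br\pmod A .
\end{equation}
That is, $P$ is the Hermite interpolant of $Br$ at the roots of $A$.
Its coefficient of $z^{M-1}$ is
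\begin{equation}\label{eq:U}
U(x)=\sum_{A(z_j)=0}\Res_{z=z_j}\beta(z)\,r(z;x).
\end{equation}

\begin{definition}[Rod Wavespeed]
The \emph{rod wavespeed} with symbol $\beta$ is
\[
c(x)=\frac{x_2}{|\nabla U(x)|}.
\]
It is \emph{admissible} at $x$ if $U(x)\neq0$, $\nabla U(x)\neq0$, and $P(\cdot\,;x)$ has no real root.
\end{definition}

Admissibility is an open condition, and it forces $M$ to be odd.
To explain the name, suppose that $\beta=\sum_j\beta_j/(z-z_j)$ with real $z_j$.
Then $U=\sum_j\beta_j|\zeta-z_j|$, and
\[
\frac1c=|\nabla V|,\qquad V=\sum_j\beta_j\operatorname{arsinh}\frac{x_1-z_j}{x_2}.
\]
Rotating the half-plane about the $x_1$-axis turns $V$ into the Newtonian potential of uniformly charged rods that meet at the points $z_j$.
Multiple poles give point charges and multipoles.

\begin{theorem}[Construction]\label{thm:suff}
Let $c$ be a rod wavespeed of order $M$ that is admissible on the closure of a simple domain $X$.
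Then $R$ has an exact factorization with $m=1$ and rank $d=M+2$.
\end{theorem}

The symbol $\beta=1/z$ gives $c=x_2$, the hyperbolic plane.
Order three already leaves constant curvature.

\begin{example}[Dipole]\label{ex:dipole}
The symbol $\beta=2/z^3$ gives $U=x_2^2/|x|^3$.
After the inversion $x\mapsto x/|x|^2$, the wavespeed becomes
\[
c(x)=(4x_1^2+x_2^2)^{-1/2},
\]
with curvature $3(4x_1^2-x_2^2)c^6$.
In these coordinates $P$ is a multiple of $1-x_1z+\frac12x_2^2z^2$, so the wavespeed is admissible in the sector $|x_1|<\sqrt2\,x_2$.
A general ray lies in the zero set of
\[
f(y,x)=x_2^4-4y_1x_1x_2^2-y_2\big((x_1-y_1)^2+x_2^2\big)
\]
for some $(y_1,y_2)$, and this function has rank five.
A direct calculation gives
\[
|\nabla_xf|^2=4(4y_1^2+y_2)\cdot x_2^2(4x_1^2+x_2^2)\qquad\text{where }f=0,
\]
which is the product form required by \eqref{eq:sep}.
\end{example}

\begin{example}[Every Odd Order]\label{ex:all}
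Add $\epsilon\sum_{j=1}^{l}\big((z-z_j)^{-1}+(z-\bar z_j)^{-1}\big)$ to the dipole symbol, with distinct $z_j$ in the upper half-plane.
As $\epsilon\to0$, the polynomial $P$ tends to the dipole polynomial times $\prod_j(z-z_j)(z-\bar z_j)$.
Fix a point other than the $z_j$ where the dipole is admissible.
Near that point, small $\epsilon\ne0$ gives an admissible wavespeed of order $3+2l$ with nonconstant curvature.
\end{example}

\begin{remark}
Rod wavespeeds have a first integral that is fractional-linear in the velocity.
The reduction of such metrics to a linear second-order equation is not new; see~\cite{darboux,as}.
The metric of Example~\ref{ex:dipole} is one of Koenigs' metrics~\cite{koenigs}.
Our contributions are the exact factorization and the converse that follows.
\end{remark}

\begin{takeaway}{First}
Some media of variable curvature have ray transforms that a finite levelset kernel represents without error.
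\end{takeaway}

\section{Classification}

Our main result is that Example~\ref{ex:const} and Theorem~\ref{thm:suff} exhaust the possibilities.

\begin{theorem}[Classification]\label{thm:nec}
Suppose the ray transform of a smooth wavespeed has an exact factorization of rank $d$, with any number $m$ of components.
Then each point of a dense open subset of $X$ has a neighborhood on which $g$ either has constant curvature, or is isometric to the metric of an admissible rod wavespeed of order $M\leq\binom{d-1}{2}$.
\end{theorem}

The proof has three steps.
First, differentiating the identity $f=0$ along rays produces rational first integrals.
These make the space of rays an algebraic surface, on which the rays through a point $x$ form a rational curve $H_x$.
Viewing points as rational curves in the space of geodesics is an idea of Hitchin~\cite{hitchin}.
Algebraic dependence of first integrals was proved in the polynomial case by Matveev~\cite{matveev}.

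Second, we use the amplitude.
At a double point of $H_x$, one complex ray passes through $x$ in two directions.
There $\nabla_xf$ must vanish, which is incompatible with \eqref{eq:sep}.
Hence $H_x$ is smooth.

Third, a smooth rational curve of positive self-intersection presents the surface as a surface of minimal degree.
The symplectic form on the space of rays then determines the metric.
The order $M$ turns out to be the self-intersection number of $H_x$, which also gives the following bound.

\begin{proposition}[Growth of the Rank]\label{prop:rank}
In the setting of Theorem~\ref{thm:suff}, suppose the curvature is not constant.
Then every exact factorization has $\binom{d-1}{2}\geq M$.
If $M\geq5$, every first integral that is polynomial in the velocity is a polynomial in the energy.
\end{proposition}

Thus the least rank lies between $\sqrt{2M}$ and $M+2$, and by Example~\ref{ex:all} it is unbounded along the series.
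From order five on, these media lie outside the theory of polynomial superintegrability.

\begin{takeaway}{Second}
An exactly representable planar medium is locally described by its constant curvature or by one rational function of one variable.
\end{takeaway}

\section{Application: The Lensing Ray Transform}

The experiments in~\cite[Example~7]{source} use the wavespeed
\[
c=\exp\left(-\tfrac k2e^{-s}\right),\qquad s=\frac{|x|^2}{2\sigma^2},\qquad k,\sigma>0 .
\]

\begin{corollary}\label{cor:lens}
The ray transform of this wavespeed has no exact factorization of any rank, even on an arbitrarily small geodesic ball.
\end{corollary}

\begin{proof}
The curvature is $\kappa=c^2k\sigma^{-2}(1-s)e^{-s}$, which is not constant on any open set.
The invariant $I=|d\kappa|_g^2/\kappa^3$ lies in the field $\RR(s,e^{-s})$.
It is not constant, since it vanishes at $s=0$ but not identically.
The function $c$ is transcendental over that field, since it decays doubly exponentially as $s\to-\infty$.
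So $\kappa$ and $I$ are algebraically independent, although both are functions of $s$.

For a rod wavespeed, $\kappa$ and $I$ are algebraic functions of $x$.
Functionally dependent algebraic functions are algebraically dependent.
Both alternatives of Theorem~\ref{thm:nec} are therefore excluded.
\end{proof}

\section{Conclusion}

We have classified the planar media whose ray transforms belong to the factorized levelset model of~\cite{source}.
Three questions remain.
Theorem~\ref{thm:nec} does not describe the metric on the closed, nowhere dense exceptional set.
We have not determined the least rank within the range $[\sqrt{2M},M+2]$.
Finally, the proof relies on the theory of algebraic surfaces and does not cover domains of dimension three or more.

\appendix

\section{Proof of Theorem~\ref{thm:suff}}\label{app:suff}

\begin{lemma}[Rays]\label{lem:rays}
Consider any symbol, on an open set where $\nabla U\neq0$.
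For real $z$ with $A(z)\ne0$, the level curves of
\[
S(z;x)=\frac{P(z;x)}{A(z)\,r(z;x)},\qquad r(z;x)=|\zeta-z|,
\]
are rays of the rod wavespeed.
Their direction is $\overline{iU_\zeta}\,(\zeta-z)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hermite}, $P/A$ is the sum of the principal parts of $\beta r$, so
\[
\frac{P(z)}{A(z)}=\sum_j\Res_{\xi=z_j}\frac{\beta(\xi)r(\xi)}{z-\xi}.
\]
Every branch of $r$ satisfies $r_\zeta=r/(2(\zeta-z))$.
Therefore
\begin{equation}\label{eq:S}
\partial_\zeta\frac{r(\xi)}{r(z)}=\frac{\xi-z}{\zeta-z}\,\frac{r_\zeta(\xi)}{r(z)},
\qquad\text{and hence}\qquad
S_\zeta=-\frac{U_\zeta}{(\zeta-z)\,r(z)} .
\end{equation}
This also holds for complex $z$, with any local branch of $r(z)$.

For real $z$, consider the one-form $\operatorname{Re}(\alpha\,d\zeta)$ with
\[
\alpha=\frac{2iU_\zeta|\zeta-z|}{x_2(\zeta-z)}=-\frac{8U_\zeta r_\zeta}{\zeta-\bar\zeta}.
\]
It has Euclidean length $1/c$, and it is orthogonal to $dS$ because $\alpha/S_\zeta$ is imaginary.
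The function $r$ solves $2(\zeta-\bar\zeta)r_{\zeta\bar\zeta}=r_{\bar\zeta}-r_\zeta$, and by \eqref{eq:U} so does $U$.
It follows that
\[
\alpha_{\bar\zeta}=-\frac{4(U_{\bar\zeta}r_\zeta+U_\zeta r_{\bar\zeta})}{(\zeta-\bar\zeta)^2}
\]
is real, which means that the one-form is closed.
Locally it is the differential of a solution of the eikonal equation.
The gradient lines of that solution are rays with direction $\bar\alpha$, and they are the level curves of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By \eqref{eq:hermite}, $T=(P^2-B^2Q)/A$ is a polynomial in $z$ of degree at most $M$.
To include the value $z=\infty$, put $z=\cot\theta$.
Write $\hat P,\hat Q,\hat A,\hat T$ for the trigonometric polynomials obtained by multiplying $P,Q,A,T$ by $\sin\theta$ to the powers $M-1,2,M,M$.
For $x,x'\in\overline X$, define
\[
\Phi(\theta,x';x)=\hat T(x)\hat Q(x')-\hat T(x')\hat Q(x).
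\]
Then
\begin{equation}\label{eq:Phi}
\hat A\,\Phi=\hat P(x)^2\hat Q(x')-\hat P(x')^2\hat Q(x).
\end{equation}
Since $\hat P^2/(\hat A\hat Q)=\sin^{M-4}\theta\cdot AS^2$, equation \eqref{eq:S} gives
\begin{equation}\label{eq:dPhi}
\partial_\zeta\,\frac{\Phi}{\hat Q(x)\hat Q(x')}
=-\frac{2\hat P(x)\,U_\zeta}{\hat Q(x)\,(\zeta\sin\theta-\cos\theta)} .
\end{equation}
This holds whenever $\hat A\sin\theta\neq0$, and so for all $\theta$ by continuity.
Admissibility says that the right side never vanishes.
By Lemma~\ref{lem:rays} and continuity in $\theta$, the level curves of $x\mapsto\Phi/\hat Q(x)$ are rays with direction $\overline{iU_\zeta}(\zeta\sin\theta-\cos\theta)$.

At a fixed point, the map from $\theta$ to this direction is a diffeomorphism of the circle.
For $y\in Y$ with base point $x'(y)$, let $\theta(y)$ be the angle that gives the direction of $y$.
Put $f(y,x)=\Phi(\theta(y),x'(y);x)$.
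This function is smooth and vanishes on $Z$.

Conversely, suppose $f(y,x)=0$.
By Rolle's theorem, the ray from $x'$ to $x$ is somewhere tangent to a level curve of $\Phi/\hat Q$.
It therefore is that level curve.
Since it passes through $x'$, it is $G_y$.
Thus $f^{-1}(0)=Z$.

On $Z$, equation \eqref{eq:Phi} shows that $\hat P^2/\hat Q$ takes the same value at $x$ and $x'$.
As $\hat Q=|\zeta\sin\theta-\cos\theta|^2$, equation \eqref{eq:dPhi} yields
\[
|\nabla_xf|=2|\hat P(x')|\,\hat Q(x')^{1/2}\cdot|\nabla U(x)|\qquad\text{on }Z,
\]
which is \eqref{eq:sep}.

Finally, $f(y,\cdot)$ is a combination of the $M+1$ coefficients of $T$ and the three coefficients of $Q$.
Since $\deg P^2\leq2M-2$, the two top coefficients of $T$ are constant combinations of those of $Q$.
This leaves $M+2$ features.
\end{proof}

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

It suffices to find an open set of the stated kind inside an arbitrary nonempty open subset of $X$.
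We may therefore shrink the region of $x$ finitely many times.
We always keep all directions.

\subsection{The Field of First Integrals}

\begin{lemma}\label{lem:field}
Given finitely many smooth real functions on an open set, that set contains a disc $W$ with the following property.
A polynomial in the functions and their derivatives that vanishes on a nonempty open subset of $W$ vanishes on $W$.
\end{lemma}

\begin{proof}
The differential polynomials that vanish on a disc form a radical differential ideal, which grows as the disc shrinks.
By the Ritt--Raudenbush theorem~\cite[Chapter~III]{kolchin}, radical differential ideals in finitely many differential indeterminates over $\RR$ satisfy the ascending chain condition.
Choose $W$ with maximal ideal.
\end{proof}

Apply this to $c$ and the components of $\psi=\psi_X$.
After lowering $d$, we may assume that these components are linearly independent on $W$.
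The functions and their derivatives generate an integral domain.
Let $\kk_\RR$ be its fraction field, let $\kk=\kk_\RR(i)$, and let $\bar\kk$ be an algebraic closure.
Elements of $\kk$ are smooth functions on dense open subsets of $W$.
The derivations $\partial_1,\partial_2$ extend to $\bar\kk$, and their common kernel is $\CC$.

Describe a direction $v$ by its slope $p=v_2/v_1$.
The direction $p=\infty$ is always handled by rotating the coordinates.
Differentiation along rays is the derivation
\begin{equation}\label{eq:D}
D=\partial_1+p\,\partial_2+(1+p^2)(p\,\partial_1\log c-\partial_2\log c)\,\partial_p
\end{equation}
of $\kk(p)$.
Its kernel $\mathcal K$ is the field of rational first integrals.

\begin{lemma}\label{lem:trdeg}
The transcendence degree of $\mathcal K$ over $\CC$ is at most two.
\end{lemma}

\begin{proof}
Let $\mathbf X$ be the geodesic vector field.
We use~\cite[Theorem~1]{kruglikov}: on a connected surface, for a fixed function $\Lambda$ linear in $v$, the solutions of $\mathbf XF=\Lambda F$ that are forms of degree $j$ in $v$ span a space of dimension at most $\binom{j+2}{2}$.

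Take three real elements of $\mathcal K$, each written as a ratio of coprime forms in $v$.
Each denominator divides its derivative under $\mathbf X$, and so does their product $F_0$.
Multiply by $F_0^j$ the $(j+1)^3$ monomials in the three integrals with exponents at most $j$.
The results are forms of one degree $O(j)$ that solve one equation $\mathbf XF=\Lambda F$.
For large $j$ they are linearly dependent.
\end{proof}

Consider the space of relations
\[
\mathcal N=\{\Psi\in\kk(p)^d:\langle\Psi,D^j\psi\rangle=0\text{ for all }j\geq0\},
\]
where the pairing is bilinear.
Call a basis $\{\Psi_b\}$ of $\mathcal N$ \emph{reduced} if some set of its coordinates, the pivots, forms an identity matrix.
Its entries are then, up to sign, ratios of Pl\"ucker coordinates of $\mathcal N$, and they are real.
They lie in $\mathcal K$, because $D\Psi_b$ belongs to $\mathcal N$ and has zero pivots.
Put
\[
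\sigma_b=\big(\langle\Psi_b,\partial_1\psi\rangle,\langle\Psi_b,\partial_2\psi\rangle\big),
\qquad
J(y_1,y_2)=\partial_2y_1\,\partial_py_2-\partial_py_1\,\partial_2y_2 .
\]

\begin{lemma}\label{lem:relations}
Let $\{\Psi_b\}$ be a reduced basis.
\begin{enumerate}
\item[(a)] At every real point $(x,p)$ near which the basis is smooth, two of its entries satisfy $J(y_1,y_2)\neq0$.
\item[(b)] There are $G_{bb'}\in\mathcal K$ with $c^2=\sum_{b,b'}G_{bb'}\,\sigma_b\cdot\sigma_{b'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y(x,p)$ be the ray through $x$ with direction $(1,p)$, and put $\eta^j=\psi_Y^j(y(x,p))$.
This smooth vector satisfies $D\eta^j=0$ and $\langle\eta^j,\psi\rangle=0$, so it annihilates every $D^l\psi$.
Hence $\eta^j=\sum_b\eta^j_b\Psi_b$, where the $\eta^j_b$ are its pivot entries.
This holds on a dense open set, and by continuity wherever the basis is smooth.
On $Z$ we obtain
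\begin{equation}\label{eq:grad}
\nabla_xf_j=\sum_b\eta_b^j\,\sigma_b .
\end{equation}

(a) By \eqref{eq:grad}, some $\sigma_b$ is nonzero at the point.
Since $\sigma_b\cdot(1,p)=0$, the number $\delta=\langle\Psi_b,\partial_2\psi\rangle$ is nonzero.
Differentiating $\langle\Psi_b,\psi\rangle=\langle\Psi_b,D\psi\rangle=0$ gives
\[
\langle\partial_2\Psi_b,\psi\rangle=-\delta,\qquad
\langle\partial_p\Psi_b,\psi\rangle=0,\qquad
\langle\partial_p\Psi_b,D\psi\rangle=-\delta .
\]
So $\partial_2\Psi_b$ and $\partial_p\Psi_b$ are linearly independent.

(b) Exactness and \eqref{eq:grad} express $c^2$ as a combination of the $\sigma_b\cdot\sigma_{b'}$ whose coefficients are smooth functions killed by $D$.
Among these products choose a maximal set $h_1,\dots,h_l$ that is linearly independent over $\mathcal K$.
The Wronskian of $c^2,h_1,\dots,h_l$ with respect to $D$ vanishes as a function, and hence in $\kk(p)$.
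These elements are therefore linearly dependent over the field of constants $\mathcal K$.
\end{proof}

\subsection{The Surface of Rays}

Choose entries $y_1,y_2$ with $J=J(y_1,y_2)\neq0$.
The symplectic form on the space of rays pulls back to
\[
\omega=d\bigg(\frac{dx_1+p\,dx_2}{c\sqrt{1+p^2}}\bigg).
\]
The ratio of $\omega$ to $dy_1\wedge dy_2$ is constant along rays.
Comparing coefficients of $dx_2\wedge dp$ gives
\begin{equation}\label{eq:Omega}
\omega^{\otimes2}=\Omega\,(dy_1\wedge dy_2)^{\otimes2},
\qquad
\Omega=\frac1{c^2(1+p^2)^3J^2}\in\mathcal K .
\end{equation}

Let $K\subset\mathcal K$ be any finitely generated extension of $\CC$ that is stable under conjugation and contains $\Omega$, the $G_{bb'}$ and the entries of the $\Psi_b$.
It has transcendence degree two, by Lemma~\ref{lem:trdeg} and $J\neq0$.
Let $\sY$ be a smooth projective surface, defined over $\RR$, with complex function field $K$.
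The inclusion $K\subset\bar\kk(p)$ defines a nonconstant morphism
\[
\iota:\PP^1_{\bar\kk}\longrightarrow\sY_{\bar\kk}.
\]
Its image $\sH$ is the algebraic version of the fiber $H_x$ for a general $x$.
All other curves that we name are defined over $\CC$.

By \eqref{eq:Omega}, $\omega^{\otimes2}$ is a rational section of twice the canonical class $K_\sY$.
By the chain rule, \eqref{eq:Omega} remains valid when $y_1,y_2\in K$ are local coordinates at any point $\iota(a)$.
Let $j_a\geq0$ be the order of their Jacobian $J$ at $p=a$.
Then
\begin{equation}\label{eq:pull}
\iota^*\dv(\omega^{\otimes2})=-3[i]-3[-i]-2\sum_aj_a[a],
\qquad
\deg\iota^*K_\sY=-3-\sum_aj_a\leq-3 .
\end{equation}
If $\sH$ passes through a point of $\sY(\CC)$, blow up that point and its conjugate.
This increases $\deg\iota^*K_\sY$, so it can be done only finitely often.
We may thus assume that \emph{$\sH$ contains no point of $\sY(\CC)$}.
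Each point $\iota(a)$ then lies over the generic point of $\sY$ or over the generic point of one irreducible curve.

\begin{lemma}[Contact]\label{lem:contact}
There are reduced real curves $\Delta,\Gamma$, with $\Gamma$ possibly empty, and a divisor $E$ disjoint from $\sH$, such that
\[
\dv(\omega^{\otimes2})=-3\Delta-\Gamma+E,\qquad
\iota^*\Delta=[i]+[-i],\qquad
\iota^*\Gamma=2\mathfrak r .
\]
Here $\mathfrak r=\sum_aj_a[a]$ is reduced, and every component of $\Delta+\Gamma$ meets $\sH$.
An irreducible curve whose pullback has a multiple point is a component of $\Gamma$.
\end{lemma}

\begin{proof}
If $\iota(a)$ lies over the generic point of $\sY$, then \eqref{eq:pull} gives $j_a=0$ and $a\neq\pm i$.

Otherwise $\iota(a)$ lies on an irreducible curve.
Choose local coordinates in which the curve is $y_1=0$, and expand them in $h=p-a$:
\[
y_1=\lambda h^e+\cdots,\qquad y_2=q_0+q_1h+\cdots,
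\]
with $e\geq1$, $\lambda\neq0$ and $q_0\in\bar\kk\setminus\CC$.
From $Dy_1=0$ we get $Dh=\mu h+O(h^2)$ for some $\mu\in\bar\kk$.
Put $\partial_a=\partial_1+a\partial_2$.
The first two coefficients of $Dy_2=0$ are
\begin{equation}\label{eq:q}
\partial_aq_0=0,\qquad \partial_2q_0+(\partial_a+\mu)q_1=0 .
\end{equation}
As $q_0\notin\CC$, it follows that $\partial_2q_0\neq0$ and $q_1\neq0$.
The leading term of $J$ is therefore $-e\lambda(\partial_2q_0)h^{e-1}$, and $j_a=e-1$.

Let $-\gamma$ be the coefficient of the curve in $\dv(\omega^{\otimes2})$.
By \eqref{eq:pull},
\[
\gamma=2+\frac1e\quad\text{if }a=\pm i,\qquad\qquad \gamma=2-\frac2e\quad\text{otherwise}.
\]
But $\gamma$ is an integer.
So $(e,\gamma)=(1,3)$ in the first case, and $(e,\gamma)$ is $(1,0)$ or $(2,1)$ in the second.
Among the curves that meet $\sH$, let $\Delta$ collect those with $\gamma=3$ and $\Gamma$ those with $\gamma=1$.
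\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
The morphism $\iota$ is an embedding, and $M:=\sH^2=1+\deg\mathfrak r$.
\end{lemma}

\begin{proof}
The derivative of $\iota$ is nonzero where $j_a=0$.
At the remaining points it is nonzero because $q_1\neq0$.

Suppose $\iota(a)=\iota(a')$ with $a\neq a'$.
If this point lies on a curve, then \eqref{eq:q} shows that $q_0$ is killed by both $\partial_a$ and $\partial_{a'}$.
This gives $q_0\in\CC$, a contradiction.
Otherwise every element of $K$ is regular at $a$ and $a'$, with equal values.
Then $\sigma_b(a)=\sigma_b(a')$ is orthogonal to both $(1,a)$ and $(1,a')$, so it is zero for every $b$.
Evaluating Lemma~\ref{lem:relations}(b) at $a$ gives $c^2=0$, again a contradiction.

Thus $\sH$ is a smooth rational curve.
The formula for $\sH^2$ follows from \eqref{eq:pull} and adjunction.
\end{proof}

\begin{lemma}\label{lem:odd}
For $x$ in a dense open subset of $W$, no direction in $\mathfrak r$ is real.
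In particular $M$ is odd.
Moreover, $M\leq\binom{d-1}{2}$.
\end{lemma}

\begin{proof}
The divisor $\mathfrak r$ is defined by a squarefree polynomial over $\kk_\RR$.
Suppose this polynomial has a real root at a point $x$ where its coefficients are smooth and its discriminant is nonzero.
Then it has a smooth real root $a(x)$ nearby, which we adjoin to $\kk$ using Lemma~\ref{lem:field}.

Choose the pivots of a reduced basis so that their Pl\"ucker coordinate has least order at $p=a$.
The entries of this basis lie in $K$ and have nonnegative order at $a$.
They are therefore regular on $\sY$ at $\iota(a)$, and smooth near $(x,a(x))$ for general $x$.
By Lemma~\ref{lem:relations}(a) and the chain rule, $j_a=0$.
This contradicts $a\in\mathfrak r$.
So the roots come in conjugate pairs, and $\deg\mathfrak r$ is even.

For the bound, let $l\leq d-1$ be the dimension of the span of the $D^j\psi$.
That span has the basis $\psi,\mathbf X\psi,\dots,\mathbf X^{l-1}\psi$, where $\mathbf X^j\psi$ is a form of degree $j$ in $v$.
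By Cramer's rule, a basis vector $\Psi_b$ is proportional to a vector of forms of degree $\binom l2$.

On $\sY$, the vector $\Psi_b$ is proportional to a tuple of sections $s_1,\dots,s_d$ of a line bundle $\mathcal L$ with finitely many common zeros.
These zeros are not on $\sH$, so $\mathcal L\cdot\sH\leq\binom l2$.
The section $\sum_j\psi_js_j$ over $\kk$ vanishes on $\sH$.
It is nonzero, because the $\psi_j$ are linearly independent over $\CC$.
So $\mathcal L-\sH$ is effective.
An irreducible curve of positive self-intersection meets every effective divisor nonnegatively, and hence $\sH^2\leq\mathcal L\cdot\sH$.
\end{proof}

\subsection{Recovering the Wavespeed}

A smooth projective surface containing a smooth rational curve of positive self-intersection is rational~\cite[Proposition~V.4.3]{bhpv}.
So $H^1(\mathcal O_\sY)=0$, and the class of $\sH$ is defined over $\CC$.
Every section of $\mathcal O(\sH)|_\sH\cong\mathcal O_{\PP^1}(M)$ therefore extends to the surface.
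It follows that $|\sH|$ has no base points and maps $\sY$ onto a nondegenerate surface $\Sigma\subset\PP^{M+1}$.
Such a surface has degree at least $M$, so the degree is $M$ and the map is birational.

By del Pezzo's theorem~\cite[Theorem~1]{eh}, a nondegenerate surface of degree $M$ in $\PP^{M+1}$ is a plane, a cone over a rational normal curve, a smooth rational normal scroll, or the Veronese surface of degree four.
The last is excluded because $M$ is odd.
These surfaces are normal, and only curves disjoint from $\sH$ are contracted.
So $\sY\to\Sigma$ is an isomorphism near $\sH$, and we regard $\Delta,\Gamma,\sH$ as curves on $\Sigma$.
Let $\sF$ be the class of a line of the plane or of the ruling.

\paragraph{Case 1: $\Delta$ is linearly equivalent to $2\sF$.}
This covers the plane and the cones, whose class groups are generated by $\sF$, since $\Delta$ has degree two.
It also covers smooth scrolls with $\Delta\cdot\sF=0$.

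Take two general lines $\sF_1,\sF_2$ of the class, and functions $G_j\in K$ with divisors $2\sF_j-\Delta$.
As a function of $p$, each $G_j$ has one double zero and simple poles at $\pm i$.
Hence locally $G_j=\ell_j(v)^2/g(v,v)$, where $\ell_j$ is linear in $v$ with complex coefficients.
The two zeros are distinct, because $\sF_1\cap\sF_2$ is disjoint from $\sH$.
So $\ell_1,\ell_2$ are pointwise independent linear first integrals, that is, complex Killing fields.
Both annihilate the curvature, which is therefore constant.

\paragraph{Case 2: $\Sigma$ is a smooth scroll and $\Delta\cdot\sF>0$.}
Every curve on $\Sigma$ meets $\sH$, so Lemma~\ref{lem:contact} gives $2K_\Sigma\sim-3\Delta-\Gamma$.
Intersecting with $\sF$ yields $4=3\Delta\cdot\sF+\Gamma\cdot\sF$, and so
\[
\Delta\cdot\sF=\Gamma\cdot\sF=1 .
\]
A fiber meets $\sH$ once, so it is not part of $\Gamma$.
Thus $\Gamma$ is a section of the ruling.
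Since $M$ is odd, the ruling is unique and therefore real.
The one component of $\Delta$ that is not a fiber is then real, so it contains both $\iota(i)$ and $\iota(-i)$.
Thus $\Delta$ is also a section.

The class $\sH-\Delta$ is a multiple of $\sF$, so its square is zero.
Together with adjunction on $\Delta$, this gives
\begin{equation}\label{eq:numbers}
\Delta^2=4-M,\qquad \Gamma\cdot\Delta=4-\Delta^2=M .
\end{equation}

The base of the ruling has real points, because its real functions are real-valued functions of $(x,p)$.
So it has a real coordinate $z\in K$.
Choose $z$ so that $\Gamma$ and $\Delta$ do not meet over $z=\infty$.
Removing $\Delta$ and the fiber $z=\infty$ leaves an affine plane, with real coordinates $(z,\tau)$.
In it $\Gamma$ has an equation
\[
t:=A(z)\tau+C(z)=0 ,
\]
where $A,C$ are coprime real polynomials, and $A$ is monic of degree $M$ by \eqref{eq:numbers}.

Because $\sF\cdot\sH=1$, the integral $z$ is a M\"obius function of $p$, and we use it in place of $p$.
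Its values at $p=\pm i$ are distinct conjugate elements $\zeta,\bar\zeta$ of $\kk$.
They are not constant, since $\Delta$ is a section.
By \eqref{eq:q}, $(\partial_1+i\partial_2)\zeta=0$.
After shrinking $W$, and replacing $z$ by $-z$ if necessary, $\zeta$ is a conformal coordinate with values in the upper half-plane and $A(\zeta)\neq0$.

Now regard $\tau$ and $t$ as rational functions of $z$ over $\kk_\RR$.
By Lemma~\ref{lem:contact}, their finite poles are simple and lie at $\zeta,\bar\zeta$.
The finite zeros of $t$ are double and lie at the $M-1$ points of $\mathfrak r$.
After shrinking $W$, and changing the signs of $\tau$ and $C$ if necessary,
\[
\tau=\frac TQ,\qquad t=\frac{P^2}Q,\qquad Q=(z-\zeta)(z-\bar\zeta),
\]
where $T,P$ are real polynomials in $z$ with smooth coefficients and $\deg P=M-1$.
The definition of $t$ becomes
\[
P^2=AT+CQ .
\]

Fix conjugate branches $r$ of $\sqrt Q$ at the roots of $A$.
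Let $B$ be the real polynomial of degree less than $M$ with $B\equiv P/r\pmod A$.
Then $B^2\equiv C\pmod A$.
As $C$ is invertible modulo $A$, it has only finitely many square roots modulo $A$.
So $B$ does not depend on $x$, and it is coprime to $A$.
Thus $P$ is the interpolant \eqref{eq:hermite} for the symbol $B/A$, in the coordinate $\zeta$.

The integrals $z,t$ generate $K$, so they are functionally independent.
Since $t=A^2S^2$, equation \eqref{eq:S} shows that $\nabla U\not\equiv0$.
By Lemma~\ref{lem:odd}, the rod wavespeed is admissible on a smaller disc.
Both $z$ and $S$ are constant along the rays of $g$, so by Lemma~\ref{lem:rays} these are the rays of the rod wavespeed.
By \eqref{eq:D}, two wavespeeds with the same rays have the same logarithmic gradient.
They differ by a constant factor, which we absorb into $B$.
This proves Theorem~\ref{thm:nec}.\qed

\section{Proof of Proposition~\ref{prop:rank}}

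\begin{proof}
By Lemma~\ref{lem:rays}, the rod wavespeed has first integrals $z$ and $t=P^2/Q$.
Here $z$ is a M\"obius function of $p$ with values $\zeta,\bar\zeta$ at $p=\pm i$.
Apply Appendix~\ref{app:nec} to the given exact factorization, including the coefficients of these integrals in $\kk$ and the integrals themselves in $K$.
The curvature is analytic and nonconstant, so Case~2 holds.

Since $z$ has degree one on $\sH$, its level curves are the lines of the ruling.
On $\sH$, the function $t$ has simple poles at $p=\pm i$, and no others except over $z=\infty$.
Every curve meets $\sH$, so the polar divisor of $t$ is $\Delta$ plus fibers.
Hence $t$ has degree one on a general fiber, and its zero divisor is a section plus fibers.

The polynomial $P$ has degree $M-1$, since $U\not\equiv0$.
None of its roots is constant in $x$.
At a root of $A$ this follows from $P=Br\neq0$, and elsewhere from \eqref{eq:S}.
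So the section in the zero divisor of $t$ pulls back to twice the divisor of these $M-1$ roots.
By Lemma~\ref{lem:contact}, the roots are simple and belong to $\mathfrak r$.
Lemmas~\ref{lem:smooth} and~\ref{lem:odd} now give $M\leq\sH^2\leq\binom{d-1}2$.

Suppose $M\geq5$, and let $F$ be a real first integral that is a form of degree $j$ in $v$.
An exact factorization exists by Theorem~\ref{thm:suff}, so we may repeat the argument with $F^2/g(v,v)^j$ included in $K$.
This function has poles only along $\Delta$.
But $\Delta$ is irreducible and $\Delta^2=4-\sH^2<0$ by \eqref{eq:numbers}, so the function is constant.
Thus $F$ is a constant multiple of a power of the energy.
The homogeneous parts of a polynomial first integral are first integrals, which completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{aa} S.~I. Agafonov and T.~G.~P. Alves.
Fractional-linear integrals of geodesic flows on surfaces and Nakai's geodesic 4-webs.
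\emph{Adv. Geom.}, 24, 2024.

\bibitem{as} S.~Agapov and V.~Shubin.
Rational integrals of 2-dimensional geodesic flows: new examples.
\emph{J. Geom. Phys.}, 170:104389, 2021.

\bibitem{bhpv} W.~Barth, K.~Hulek, C.~Peters, and A.~Van de Ven.
\emph{Compact Complex Surfaces}. Springer, second edition, 2004.

\bibitem{beltrami} E.~Beltrami.
Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette.
\emph{Ann. Mat. Pura Appl.}, 7:185--204, 1865.

\bibitem{bkm} A.~V. Bolsinov, A.~Yu. Konyaev, and V.~S. Matveev.
Research problems on relations of integrable systems, Liouville foliations, and Nijenhuis geometry.
arXiv:2611.39065, 2026.

\bibitem{darboux} G.~Darboux.
\emph{Le\c{c}ons sur la th\'eorie g\'en\'erale des surfaces}, volume III. Gauthier-Villars, 1894.

\bibitem{dmps} H.~R. Dullin, V.~S. Matveev, G.~P. Palshin, and S.~Scapucci.
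Rotationally symmetric Zoll metrics with a cubic integral.
arXiv:2609.31481, 2026.

\bibitem{eh} D.~Eisenbud and J.~Harris.
On varieties of minimal degree (a centennial account).
\emph{Proc. Sympos. Pure Math.}, 46:3--13, 1987.

\bibitem{hitchin} N.~J. Hitchin.
Complex manifolds and Einstein's equations.
In \emph{Twistor Geometry and Non-Linear Systems}, Lecture Notes in Math. 970, pages 73--99. Springer, 1982.

\bibitem{koenigs} G.~Koenigs.
Sur les g\'eod\'esiques \`a int\'egrales quadratiques.
Note II in G.~Darboux, \emph{Le\c{c}ons sur la th\'eorie g\'en\'erale des surfaces}, volume IV. Gauthier-Villars, 1896.

\bibitem{kolchin} E.~R. Kolchin.
\emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.

\bibitem{kozlov} V.~V. Kozlov.
On rational integrals of geodesic flows.
\emph{Regul. Chaotic Dyn.}, 19:601--606, 2014.

\bibitem{kruglikov} B.~Kruglikov.
Rational first integrals and relative Killing tensors.
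arXiv:2412.04151, 2024.

\bibitem{matveev} V.~S. Matveev.
Real-analyticity of 2-dimensional superintegrable metrics and solution of two Bolsinov--Kozlov--Fomenko conjectures.
Preprint.

\bibitem{ms} V.~S. Matveev and V.~V. Shevchishin.
Two-dimensional superintegrable metrics with one linear and one cubic integral.
\emph{J. Geom. Phys.}, 61:1353--1377, 2011.

\bibitem{source} T.~M. Roddenberry, L.~Tzou, I.~Dokmani\'c, M.~V. de Hoop, and R.~G. Baraniuk.
Rates and architectures for learning geometrically non-trivial operators.
arXiv:2512.09376, 2025.

\bibitem{valent} G.~Valent.
Superintegrable models on Riemannian surfaces of revolution with integrals of any integer degree (I).
arXiv:1703.10870, 2017.

\end{thebibliography}

\end{document}
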